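# Fair Winning Rates in Online Markets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The *winning rate* of a provider in an online market is the fraction of the requests she has bid on that she has won. Suppose that divisible requests arrive adversarially, and that some offline allocation keeps all $n$ winning rates at least $\lambda$ at all times. How high can an online algorithm keep them? For $1/n\le\lambda<1$, we show that the answer is

$$\max_{L=1,2,\dots}\ \lambda^{(L-1)/2}\,n^{-1/L}$$

up to factors polylogarithmic in $n$, and that one algorithm attains it without knowing $\lambda$. For fixed $\lambda$, this is $\exp\big(-(1+o(1))\sqrt{2\ln(1/\lambda)\ln n}\big)$. We also show that the optimal competitive ratio is $\Theta(n^{-1/3})$, whereas always serving the lowest rate has ratio $O(1/n)$. Finally, we allow rates to be weighted by bids. If each provider's positive bids lie within a known factor $\rho$, the same formula holds with $N=n(1+\ln\rho)$ in place of $n$, up to factors polylogarithmic in $N$, until it falls to the trivial value $1/n$.

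## 1. INTRODUCTION

An online market keeps its providers only if each of them receives enough business. Gollapudi and Panigrahi [8] model this by giving every provider a revenue *target*, known in advance, and maximizing the smallest fraction of a target that is covered. Their experiments point to a different problem, which their algorithms do not address.

- In their advertising experiment, an advertiser's target is a fixed multiple of her total bid value over the whole log. In their information market, it is a fixed multiple of a provider's total score. Such targets grow with participation, and are known only in hindsight.
- They also measure fairness by the *winning rate*, the ratio of wins to participations. With unit bids, this is exactly the coverage of a target that grows by one with each participation.
- Their reason for seeking fairness is retention. A provider may leave at any moment, so her rate matters throughout the input and not only at its end.

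We therefore study the following setting. Requests arrive online, with no distributional assumption. The rate of a provider is her revenue so far divided by the sum of her bids so far. The algorithm must keep every rate high at every time, and is compared with the best offline allocation under the same requirement.

The difficulty is that an offline allocation can save. It can favor a provider while she faces little competition, and let her live on the surplus when she faces a lot. An online algorithm does not know whom to favor. We determine what this costs.

### 1.1 Contributions

Let $n\ge2$ be the number of providers, and let $\rho$ be a known bound on the ratio between any two positive bids of the same provider. Winning rates are the case $\rho=1$. Define

$$N=n(1+\ln\rho),\qquad F(\lambda)=\sup_{L=1,2,\dots}\lambda^{(L-1)/2}N^{-1/L},\qquad G(\lambda)=\max\{1/n,\ F(\lambda)\}.$$

We obtain the following results for divisible requests.

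1. We give an algorithm with competitive ratio $N^{-1/3}/32$. This is optimal up to a constant whenever $1+\ln\rho\le\sqrt n$ (Theorems 2 and 4). In particular, the optimal ratio for winning rates is $\Theta(n^{-1/3})$, however long the input is.

2. We determine the whole trade-off between the offline and online rates, up to logarithmic factors. If the offline optimum is at least $\lambda$, an algorithm that does not know $\lambda$ achieves $\Omega(G(\lambda)/\log^3N)$. For $1/n\le\lambda<1$, no algorithm guarantees more than $O(G(\lambda)\log^2N)$, even if it knows $\lambda$ (Theorems 5 and 6). Thus an offline winning rate of 99% does not permit any constant rate online, but every constant offline winning rate permits $n^{-o(1)}$.

3. We show that some bound on the bids is necessary. Without one, for every fixed $\lambda<1$, the best guarantee is $\Theta(1/n)$, which is obtained by splitting each request equally (Theorem 9).

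For $\rho=1$, the first pieces of the trade-off are as follows.

| Offline rate $\lambda$ | Best online rate, up to logarithmic factors |
|---|---|
| $n^{-1}\le\lambda\le n^{-1/3}$ | $\lambda^{1/2}n^{-1/2}$ |
| $n^{-1/3}\le\lambda\le n^{-1/6}$ | $\lambda\,n^{-1/3}$ |
| $n^{-1/6}\le\lambda\le n^{-1/10}$ | $\lambda^{3/2}n^{-1/4}$ |

### 1.2 Related Work

The max-min algorithm of [8] assumes fixed targets and i.i.d. requests. For adversarial requests, the closest work is by Barman, Khan and Maiti [3] and Huang, Lee, Shu and Wang [9]. They assume that each provider's total bid value is known and normalized to one, and they evaluate only the final allocation. The optimal max-min ratio is then $n^{-1/2}$ up to logarithmic factors. In our problem the totals are unknown, and both the algorithm and the benchmark are evaluated at all times, so the two sets of bounds are incomparable.

Our algorithms use several ingredients from this literature. Serving the largest ratio of bid to revenue is the greedy rule for Nash welfare [2, 9], and for unit bids it is the balancing rule of Kalyanasundaram and Pruhs [11]. Setting aside an equal split appears in [2], and reserving part of each request for providers in trouble appears in [3, 9]. Huang, Li, Shu and Wei [10] study Nash welfare when totals are unknown but bid ratios are bounded. Our potential is a truncated form of the logarithmic potential used for Nash welfare. The new step is a recursion between levels of need, which can be iterated to any depth and does not depend on the length of the input.

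Fairness on every prefix is studied in temporal fair division [5, 6], mainly for envy-based notions with the input known in advance. Chen and Tan [4] compare the online and offline fairness of final allocations of indivisible items; see Neoh and Teh [12] for further results in that model. The carpool problem [1] also has entitlements that grow with participation, but asks for small additive deviation from the equal split. Fikioris, Banerjee and Tardos [7] analyze dynamic max-min fairness against an ideal utility defined by a provider's value distribution. We know of no earlier competitive analysis of the objective considered here.

### 1.3 Problem Formulation

Requests $t=1,\dots,m$ arrive online, and $m$ is unknown. Request $t$ reveals bids $b_{it}\ge0$, not all zero, and its *participants* are the providers with $b_{it}>0$. The algorithm irrevocably chooses shares $x_{it}\ge0$ with $\sum_ix_{it}\le1$. The *revenue* and *volume* of provider $i$ are

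$$R_i(t)=\sum_{j\le t}b_{ij}x_{ij},\qquad V_i(t)=\sum_{j\le t}b_{ij}.$$

When $V_i(t)>0$, her *rate* is $R_i(t)/V_i(t)$. The *value* of an allocation is the minimum rate over all $i$ and $t$, and OPT is the largest value of an offline allocation. The input has *spread* at most $\rho$ if any two positive bids of the same provider are within a factor $\rho$. We consider three versions of the problem.

- In the RATIO problem, $\rho$ is given. The goal is to maximize the competitive ratio, which is the worst-case ratio of the algorithm's value to OPT.
- In the FRONTIER problem, $\rho$ is given. The goal is to maximize, for each $\lambda$, the worst-case value over inputs with $\mathrm{OPT}\ge\lambda$.
- The UNBOUNDED problem is the FRONTIER problem with no bound on the spread.

The equal split has value at least $1/n$. If the benchmark had to be fair only at the end, no ratio above $1/n$ would be possible, even with unit bids. The adversary would offer one request to everybody, and then many private requests to everybody except the provider with the smallest share.

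Shares can be read as probabilities. Our positive results then bound the expected rates for indivisible requests, and our negative results apply to randomized algorithms on inputs fixed in advance. If an upper bound $\bar b_i$ on each provider's bids is known, requests can also be assigned whole, deterministically and online, so that her revenue is always at least $(1-1/e)R_i(t)-\bar b_i\ln n$. The standard argument is in the appendix.

## 2. THE RATIO PROBLEM

The first algorithm that comes to mind pours each request continuously into the participants whose current rate is lowest. Unfortunately, a single provider with a large volume and a poor rate can then drag every newcomer down to her own rate. This makes the rule no better than the equal split, as we prove in the appendix.

**PROPOSITION 1.** *There is an input with bids in $\{0,1\}$ and $\mathrm{OPT}\ge1/2$ on which the lowest-rate-first algorithm has value at most $20/n$.*

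We therefore use rates only to decide who is eligible. Among the eligible providers, we serve those whose revenue is smallest relative to their bid.

Formally, each request $t$ is processed in a sequence of *rounds*. A round has a *portion* $\theta>0$ and a *threshold* $v\ge0$. It replaces the current revenue $R_i$ of each participant by

$$R_i'=\max\big\{R_i,\ \min\{h\,b_{it},\ V_i(t)/v\}\big\},\tag{1}$$

where $V_i(t)/0=\infty$. The *water level* $h$ is chosen so that the shares $(R_i'-R_i)/b_{it}$ sum to $\theta$. If no finite $h$ achieves this, then $h=\infty$ and part of the portion is unused. Thus the round serves a provider only while her rate is below $1/v$.

Let $\lambda(t)$ be the offline optimum for the first $t$ requests. It is nonincreasing in $t$, and can be computed by a linear program when request $t$ arrives. Let $M=4N^{1/3}$. The RATIO algorithm processes request $t$ in three rounds, each with portion $\theta=1/3$:

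1. a round with threshold $0$;
2. a round with threshold $M$;
3. a round with threshold $4M/\lambda(t)$.

### 2.1 Analysis of the RATIO Algorithm

**Assumption.** Rescaling one provider's bids changes neither the rates nor the shares chosen by (1). In analyzing our algorithms, we therefore assume that all positive bids lie in $[1,\rho]$.

**THEOREM 2.** *On inputs of spread at most $\rho$, the RATIO algorithm has competitive ratio at least $N^{-1/3}/32$.*

We first explain the idea. If a provider has a very low rate, then the last round has often passed her over, and so has given a great deal to other providers with low rates and little revenue. The offline allocation gives those providers far more than the algorithm did. They must therefore have been eligible, and left unsatisfied, in the preceding round of many different requests. That round has then given even more to providers with little revenue. After a few such steps, the total exceeds what $n$ providers with little revenue can hold.

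To measure what is given to providers with little revenue, fix a scale $r>0$. For integers $k\ge0$, define

$$\psi_k(z)=\begin{cases}1/\max\{z,\ r\rho^{-k}\}&\text{if }0\le z<r\rho^k,\\0&\text{if }z\ge r\rho^k.\end{cases}$$

For a round $p$ and a set $J$ of requests, let $C_i(p,J)$ be the union of the open intervals $(R_i,R_i')$ arising in round $p$ of the requests in $J$. These intervals are disjoint, because revenue never decreases. Let

$$\Psi_k(p,J)=\sum_i\int_{C_i(p,J)}\psi_k(z)\,dz,$$

and omit $J$ when it contains all requests. For unit bids, $r\,\Psi_k(p)$ is simply the total share that round $p$ gives to providers while their revenue is below $r$.

The next lemma is our main tool. It applies to any algorithm that runs a fixed sequence of rounds, each with portion $\theta$, on every request. The thresholds may vary with the request, and further shares may be handed out before the rounds.

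**LEMMA 3.** *Suppose that $\mathrm{OPT}\ge\lambda$, and that round $p$ has threshold at most $v$ on every request.*

*(a) For $k\ge1$, we have $\Psi_k(p)\le2kN$.*

*(b) If $R_i(\tau)<r$ and $J=\{t_0+1,\dots,\tau\}$, where $0\le t_0<\tau$, then*

$$\Psi_1(p,J)\ge\frac\theta r\Big(V_i(\tau)-\max\{V_i(t_0),\,vr\}\Big).$$

*(c) Suppose that round $q$ comes after round $p$ and has threshold at least $v'$ on every request of a set $J$, where $\lambda v'\ge v$. Then, for $k\ge1$,*

$$\Psi_{k+1}(p)\ge\theta\,(\lambda v'-v)\,\Psi_k(q,J).$$

The lemma is proved in the appendix. Here we derive the theorem from it.

**PROOF OF THEOREM 2.** Since $\lambda(t)\ge\mathrm{OPT}$ and $8M=32N^{1/3}$, it suffices to show that

$$V_i(t)\le8M\,R_i(t)/\lambda(t)\quad\text{for all }i\text{ and }t.\tag{2}$$

Suppose that (2) first fails at request $\tau$, for provider $i$. Discard all later requests, and put $\lambda=\lambda(\tau)$ and $r=\lambda V_i(\tau)/(8M)$. Then $R_i(\tau)<r$.

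Let $t_0$ be the last request with $\lambda(t_0)\ge2\lambda$, or $0$ if there is none. Let $J=\{t_0+1,\dots,\tau\}$. Either $t_0=0$ or (2) holds at $t_0$, and in both cases $V_i(t_0)\le4Mr/\lambda$. The threshold of round 3 is always at most $4M/\lambda$, and it is at least $2M/\lambda$ on $J$. Lemma 3(b), followed by two applications of Lemma 3(c), gives

$$\Psi_1(3,J)\ge\theta\cdot\frac{4M}{\lambda},\qquad\Psi_2(2)\ge\theta M\,\Psi_1(3,J),\qquad\Psi_3(1)\ge\theta\lambda M\,\Psi_2(2).$$

Hence $\Psi_3(1)\ge4\theta^3M^3=256N/27>6N$, which contradicts Lemma 3(a). □

### 2.2 A Matching Bound

**THEOREM 4.** *If $1+\ln\rho\le\sqrt n$, then no online algorithm has competitive ratio greater than $24N^{-1/3}$ on inputs of spread at most $\rho$.*

**PROOF.** Let $k=\lfloor N^{1/3}/2\rfloor$. The claim is trivial if $k=0$, so assume that $k\ge1$, which gives $k\ge N^{1/3}/4$. Let $a=1+\lfloor\log_2\rho\rfloor\ge(1+\ln\rho)/2$.

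A *pool* starts with $k$ unused providers and receives up to $a$ requests, numbered $s=0,\dots,a-1$. On request $s$, exactly the current members bid, and each bids $2^s$. Afterwards, the member with the least revenue leaves the pool as a *finalist* with *scale* $2^s$, and an unused provider replaces her. The members' revenues sum to less than $2^{s+1}$, so her revenue is at most $2/k$ times her scale.

The adversary runs pools one after another until there are $k^2$ finalists. It then issues $k$ requests on which exactly the finalists bid, each bidding her scale. The spread is at most $2^{a-1}\le\rho$. Since $N\le n^{3/2}$, the number of providers used is at most

$$k\lceil k^2/a\rceil+k^2\le k^3/a+2k^2\le n/4+n/2<n.$$

Some finalist receives a total share of at most $1/k$ from the last $k$ requests. In units of her scale, her revenue is at most $3/k$ and her volume is at least $k$. So the algorithm's value is at most $3/k^2$.

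Offline, split half of each pool request equally among the members, and give the other half to the finalist it produces. The equal splits keep every rate at least $1/(2k)$ until the last $k$ requests. A finalist's extra revenue is half her scale, which is $1/(2k)$ times her volume in those requests. Thus $\mathrm{OPT}\ge1/(2k)$, and the ratio is at most $6/k\le24N^{-1/3}$. □

## 3. THE FRONTIER PROBLEM

Theorem 2 corresponds to the term $L=3$ in $F(\lambda)$. Each other term corresponds to a chain of $L$ rounds whose thresholds are roughly a factor $1/\lambda$ apart. Since $\lambda$ is unknown, we use a grid of thresholds fine enough to contain a good chain for every $\lambda$. Let

$$K=\lceil\ln N\rceil,\qquad\delta=\frac1{4K},\qquad S=\Big\lceil\frac{\ln(2n)}\delta\Big\rceil,\qquad\theta=\frac1{2(S+2)}.$$

On each request, the FRONTIER algorithm takes two steps:

1. It splits half of the request equally among the participants.
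2. It runs $S+2$ rounds, each with portion $\theta$, with the thresholds $0,\ 1,\ (1-\delta)^{-1},\dots,(1-\delta)^{-S}$ in this order.

Note that the last threshold is at least $2n$.

### 3.1 Analysis of the FRONTIER Algorithm

**THEOREM 5.** *Let $0<\lambda\le1$. On every input with spread at most $\rho$ and $\mathrm{OPT}\ge\lambda$, the FRONTIER algorithm has value $\Omega(G(\lambda)/\log^3N)$.*

**PROOF.** Put $g(\ell)=N^{1/\ell}\lambda^{-(\ell-1)/2}$, and let $L$ minimize $g$ over $\{1,\dots,K\}$. For $\ell>K$, we have $g(K)\le e\lambda^{-(K-1)/2}\le e\,g(\ell)$. Hence $g(L)\le e/F(\lambda)$. We also have

$$\lambda^{L-1}g(L)\ge1.\tag{3}$$

For $L=1$ this is clear, and for $L\ge2$ it is a rearrangement of $g(L)\le g(L-1)$.

Let $u=5g(L)/(\theta\delta)$. Step 1 guarantees value $1/(2n)$, and $1/(\theta\delta)=O(\log^3N)$. So it suffices to prove that the value is at least $1/u$. Suppose instead that $V_i(\tau)>uR_i(\tau)$ for some $i$ and $\tau$. Then $u<2n$ by Step 1. Put $r=V_i(\tau)/u>R_i(\tau)$.

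We select a chain of thresholds. Set $w_1=u$. For $k=1,\dots,L-1$, let $v_k$ be the largest threshold that is at most $(1-\delta)w_k$, and set $w_{k+1}=\lambda v_k$. Finally, set $v_L=0$. We claim that for $1\le k\le L$,

$$w_k\ge(1-\delta)^{2(k-1)}\lambda^{k-1}u.\tag{4}$$

This is clear for $k=1$. Suppose that it holds for some $k<L$. Using $(1-\delta)^{2K}\ge1/2$ and (3), we get

$$1\le\lambda^{L-1}u/2\le(1-\delta)w_k\le u<2n.$$

So $(1-\delta)w_k$ lies within the range of the positive thresholds. Therefore $v_k\ge(1-\delta)^2w_k$, which proves (4) for $k+1$.

We have $v_1>\dots>v_L$, so the round with threshold $v_{k+1}$ precedes the round with threshold $v_k$. Moreover, (4) gives $w_k-v_k\ge\delta w_k\ge\delta\lambda^{k-1}u/2$ for every $k\le L$.

Apply Lemma 3(b), with $t_0=0$, to the round with threshold $v_1$. Then apply Lemma 3(c) to each consecutive pair in the chain, and Lemma 3(a) to the round with threshold $v_L$. This yields

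$$2LN\ \ge\ \prod_{k=1}^L\theta(w_k-v_k)\ \ge\ \Big(\frac{\theta\delta u}2\Big)^L\lambda^{L(L-1)/2}\ =\ (5/2)^LN,$$

which is false for every $L\ge1$. □

### 3.2 A Matching Bound

**THEOREM 6.** *Let $1/n\le\lambda<1$ and $\rho\ge1$. For every online algorithm, there is an input with spread at most $\rho$ and $\mathrm{OPT}\ge\lambda$ on which its value is at most $96\,G(\lambda)\ln^2N$.*

The input is a tournament in which the provider who receives least advances. The offline allocation gives everything to the provider who is about to advance, and the others live on their savings. When bids may vary, an eliminated provider can enter again with bids so large that her past is negligible. Erasing the past by rescaling is a familiar device in online lower bounds (see, e.g., [2, 12]).

**LEMMA 7.** *Let $0<\lambda<1$, and let $k_1,\dots,k_L$ be positive integers. Put*

$$A=1+\sum_{\ell=1}^L(k_\ell-1),\qquad P=\prod_{\ell=1}^Lk_\ell,\qquad\sigma=2\lambda^{-L}.$$

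*If $A\le n$, then for every online algorithm there is an input with $\mathrm{OPT}\ge\lambda$ on which some provider's final rate is at most*

$$4\lambda^L+2\sum_{\ell=1}^L\lambda^{L-\ell}/k_\ell.$$

*If $A\le n/2$, this input has spread at most $\sigma^{\lfloor2P/n\rfloor}$.*

We first use the lemma to prove the theorem.

**PROOF OF THEOREM 6.** Let $Z=12\ln N>8$ and $u=1/(Z\,G(\lambda))$, so that $u\le n/Z$. If $u\le1$, the claimed bound exceeds $1$ and there is nothing to prove. Otherwise, let $L$ be the least positive integer with $\lambda^Lu\le1$. Then $\lambda^{L-1}u>1$, and so $k_\ell=\lfloor\lambda^{L-\ell}u\rfloor$ is positive and at least $\lambda^{L-\ell}u/2$.

Since $G(\lambda)\ge\lambda^{(L-1)/2}N^{-1/L}$, we have

$$1\le P\le u^L\lambda^{L(L-1)/2}\le N/Z^L.$$

It follows that $L\le\ln N$ and $A\le Lu\le n/12$.

We next check the spread. We have $\sigma\le2u/\lambda\le2n^2\le n^3$, and $a=\lfloor2P/n\rfloor$ is at most $2(1+\ln\rho)/Z$. If $a=0$, the spread is $1$. If $a\ge1$, then $\ln\rho\ge1$, so $a\le4\ln\rho/Z$ and $\sigma^a\le\rho$.

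Lemma 7 now gives a rate of at most $4/u+4L/u\le8LZ\,G(\lambda)\le96\,G(\lambda)\ln^2N$. □

**PROOF OF LEMMA 7.** Set $m_\ell=\lfloor m_{\ell-1}/\lambda\rfloor$, where the integer $m_0$ is large enough that

$$m_0\lambda^{-\ell}/2\le m_\ell\le m_0\lambda^{-\ell}\quad\text{for }0\le\ell\le L.$$

All providers start out idle. The adversary produces a *champion of rank $L$* by the following recursion.

- *Rank 0.* Choose an idle provider who has entered the fewest times so far, say $a$ times. She enters and becomes active. All her positive bids during this entry equal $\sigma^a$. Issue $m_0$ requests on which only she bids.
- *Rank $\ell\ge1$.* Produce $k_\ell$ champions of rank $\ell-1$, one after another. Issue $m_\ell-m_{\ell-1}$ requests on which exactly they bid. One who receives the smallest total share of these requests becomes the champion of rank $\ell$. The others become idle.

By induction on the rank, at most $A$ providers are active at once, and there are $P$ entries in all. If $A\le n/2$, then at least $n/2$ providers are idle whenever an entry is made. In that case $a\le2P/n$ always, which gives the bound on the spread.

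Offline, give each request to the champion it produces. Counting only the requests of her current entry, a champion has rate $1$, and a provider eliminated at rank $\ell$ never falls below $m_{\ell-1}/m_\ell\ge\lambda$. Summing over a provider's entries shows that $\mathrm{OPT}\ge\lambda$.

Let the final champion's bid be $\sigma^a$. Since $m_L\le m_0\sigma/2$ and $\sigma\ge2$, her volume from earlier entries is at most $m_L\sum_{j<a}\sigma^j\le m_0\sigma^a$. Her online revenue is therefore at most $\sigma^a\big(2m_0+\sum_\ell m_\ell/k_\ell\big)$, while her volume is at least $\sigma^am_L$. The lemma follows from $m_\ell/m_L\le2\lambda^{L-\ell}$. □

For $\rho=1$, the quantity $\ln(1/F(\lambda))$ is the minimum over $L$ of $(\ln n)/L+\frac{L-1}2\ln(1/\lambda)$. The best $L$ is within one of $\sqrt{2\ln n/\ln(1/\lambda)}$. Theorems 5 and 6 thus have the following consequence.

**COROLLARY 8.** *Fix $0<\lambda<1$. For bids in $\{0,1\}$, the best value that an online algorithm can guarantee on inputs with $\mathrm{OPT}\ge\lambda$ is*

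$$\exp\Big(-\sqrt{2\ln(1/\lambda)\ln n}\ \pm\ O(\log\log n)\Big).$$

## 4. THE UNBOUNDED PROBLEM

With no bound on the spread, providers can enter the tournament as often as the adversary likes. Only the number of simultaneously active providers matters, and the equal split becomes optimal up to a factor depending only on $\lambda$.

**THEOREM 9.** *Let $0<\lambda<1$. If the spread is unrestricted, then for every online algorithm there is an input with $\mathrm{OPT}\ge\lambda$ on which its value is at most $3/\big((n-1)(1-\sqrt\lambda)^2\big)$.*

**PROOF.** Let $u=(n-1)(1-\sqrt\lambda)$ and $k_\ell=\lceil u\lambda^{(L-\ell)/2}\rceil$. For every $L$, we have $A\le1+u/(1-\sqrt\lambda)=n$. Lemma 7 gives a rate of at most $4\lambda^L+2/\big(u(1-\sqrt\lambda)\big)$. Now take $L$ large. □

## 5. CONCLUSIONS

We studied max-min allocation of divisible requests when targets grow with participation and must be covered at all times. For winning rates, three rounds of water-filling give the optimal competitive ratio $\Theta(n^{-1/3})$. A finer sequence of rounds is optimal up to polylogarithmic factors for all offline rates $1/n\le\lambda<1$ at once. Varying bids act like additional providers, since a spread of $\rho$ effectively multiplies their number by $1+\ln\rho$. A gap of $O(\log^5N)$ remains between Theorems 5 and 6, and we have not evaluated the algorithms on market data.

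## APPENDIX

**Proof of Lemma 3.** For part (a), note that $\int_0^\infty\psi_k=1+2k\ln\rho$. Hence $\Psi_k(p)\le n(1+2k\ln\rho)\le2kN$.

For the other parts, let $v_p(t)\le v$ be the threshold of round $p$ on request $t$, and let $R_{it}$ be the revenue of provider $i$ at the end of that round. Say that $i$ *waits at $t$* if $b_{it}>0$ and $v_p(t)R_{it}<V_i(t)$.

*Claim. If $i$ waits at $t$, then for every $k\ge0$,*

$$\Psi_{k+1}(p,\{t\})\ge\theta\,b_{it}\,\psi_k(R_{it}).\tag{5}$$

To prove this, write $b=b_{it}$ and $R=R_{it}$. We may assume that $R<r\rho^k$, since otherwise the right side is zero. By (1), we have $R\ge\min\{hb,\ V_i(t)/v_p(t)\}$. As $i$ waits, this forces $h\le R/b$. In particular, $h$ is finite, and the shares in the round sum to $\theta$.

Consider a provider with bid $b'$ who receives a share $x>0$ in the round. Her revenue interval has length $xb'$, and its upper end is at most $hb'\le Rb'/b<r\rho^{k+1}$. Since $\psi_{k+1}$ is nonincreasing, her contribution to the left side of (5) is at least

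$$xb'\,\psi_{k+1}(Rb'/b)=\frac{xb}{\max\{R,\ r\rho^{-k-1}b/b'\}}\ \ge\ \frac{xb}{\max\{R,\ r\rho^{-k}\}}=xb\,\psi_k(R).$$

Summing over the recipients proves the claim.

*Part (b).* For $t\le\tau$, we have $R_{it}<r$, so $\psi_0(R_{it})=1/r$. Moreover, $i$ waits at every $t\le\tau$ with $b_{it}>0$ and $V_i(t)>vr$. The requests with $t\le t_0$ or $V_i(t)\le vr$ form a prefix of the input, on which her bids sum to at most $\max\{V_i(t_0),vr\}$. Summing (5), with $k=0$, over her remaining participations up to $\tau$ proves (b).

*Part (c).* Let $y$ be an offline allocation of value at least $\lambda$, and put $d=\lambda v'-v\ge0$. Let $W_i$ be the set of requests at which $i$ waits. Multiply (5) by $y_{it}$ and sum. Since $\sum_iy_{it}\le1$ for each $t$, we get

$$\Psi_{k+1}(p)\ge\theta\sum_i\sum_{t\in W_i}y_{it}b_{it}\,\psi_k(R_{it}).\tag{6}$$

Fix $i$, write $C=C_i(q,J)$, and define the nondecreasing function

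$$Y(z)=\sum_{t\in W_i:\ R_{it}<z}y_{it}b_{it}.$$

Let $z\in C$, and let $\tau\in J$ be the request in whose round $q$ the revenue of $i$ crosses $z$. By (1), we have $V_i(\tau)\ge v'z$. So $y$ gives her revenue at least $\lambda v'z$ from the first $\tau$ requests.

Since round $p$ precedes round $q$, we have $R_{it}<z$ for all $t\le\tau$, including $t=\tau$. If she participates in such a request without waiting, then $V_i(t)\le vR_{it}\le vz$. Her bids on all the requests of this kind therefore sum to at most $vz$. It follows that

$$Y(z)\ge\lambda v'z-vz=dz\quad\text{for all }z\in C.$$

The measure of a nonempty subset of $[0,\infty)$ is at most its supremum. As $Y$ is nondecreasing, we obtain

$$Y(s)\ge d\,\big|C\cap[0,s)\big|\quad\text{for all }s\ge0.$$

The function $\psi_k$ is nonincreasing, right-continuous and eventually zero. So for each $w>0$, the set $\{z\ge0:\psi_k(z)>w\}$ is an interval $[0,s(w))$, possibly empty. Hence

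$$\sum_{t\in W_i}y_{it}b_{it}\,\psi_k(R_{it})=\int_0^\infty Y(s(w))\,dw\ \ge\ d\int_0^\infty\big|C\cap[0,s(w))\big|\,dw=d\int_C\psi_k(z)\,dz.$$

Substituting this into (6) proves (c). □

**Proof of Proposition 1.** Call a pair $(\epsilon,n')$ *attainable* if, for every $B$, there is an input with $n'$ providers and bids in $\{0,1\}$, together with an offline allocation of value at least $1/2$, in which some provider ends with volume at least $B$, offline rate $1$, and online rate at most $\epsilon$. Private requests show that $(1,1)$ is attainable.

Suppose that $(\epsilon,n')$ is attainable, where $\epsilon\le1$, and let $k=\lceil4/\epsilon\rceil\le5/\epsilon$. We show that $(3\epsilon/4,\ n'+k)$ is attainable. Given $B$, choose an integer $z\ge\max\{B,1/\epsilon\}$. Start with an input for $(\epsilon,n')$ whose special provider $i^*$ has volume at least $4kz/\epsilon$.

For each of $k$ new providers in turn, issue one private request, followed by $z-1$ requests shared only with $i^*$. Offline, give all these requests to the new provider. Throughout this phase, the offline rate of $i^*$ is at least $1/2$ and her online rate is at most $5\epsilon/4$. A new provider receives part of a shared request only while her rate is at most that of $i^*$. So her online revenue at the end of the phase is at most $\max\{1,\,5\epsilon z/4\}=5\epsilon z/4$.

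Next, issue $z$ requests shared by the $k$ new providers. One of them receives at most $z/k\le\epsilon z/4$ from these requests. She ends with volume $2z$ and online rate at most $3\epsilon/4$. Offline, give her all $z$ requests. Her offline rate is then $1$, and the other new providers stay at or above $1/2$. This completes the step.

Iterating $L$ times gives online rate at most $(3/4)^L$ with at most $1+5\sum_{\ell=0}^{L-1}(4/3)^\ell\le15(4/3)^L$ providers. For $n\ge20$, the largest $L$ with $15(4/3)^L\le n$ satisfies $(3/4)^L<20/n$. For $n<20$, the proposition is trivial. □

**Assigning requests whole.** We use the method of pessimistic estimators [13]. Run the fractional algorithm alongside an integral allocation with revenues $\hat R_i$, and let

$$\Phi=\sum_i\exp\Big(\big((1-1/e)R_i-\hat R_i\big)/\bar b_i\Big).$$

Suppose that request $t$ were given to provider $i$ with probability $x_{it}$. With $\beta=b_{it}/\bar b_i\in[0,1]$, her term would be multiplied in expectation by

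$$e^{(1-1/e)\beta x_{it}}\big(1-x_{it}(1-e^{-\beta})\big)\le1,$$

because $1-e^{-\beta}\ge(1-1/e)\beta$. So some assignment of the request does not increase $\Phi$, and we choose it. Then $\Phi\le n$ at all times, which gives $\hat R_i(t)\ge(1-1/e)R_i(t)-\bar b_i\ln n$. □
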